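# The slowest law of large numbers for volumes of random convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected effective radius of a Minkowski average of $M$ i.i.d. random compact convex sets in $\mathbb R^n$ increases with $M$ to the effective radius of their expectation. We ask how slow this increase can be for *balanced* random sets, those whose first mixed volume with their expectation is not random. It is shown that a random edge of the cube has the largest relative deficit, up to a factor that tends to 1 as $M\to\infty$ uniformly in the dimension, and exactly in the plane. In particular, about $n\log n$ observations suffice for every balanced random set. A bound for general random convex sets, in terms of the tail of one real random variable, is deduced.

## 1. Introduction

Write $|A|$ for the volume of a compact set $A\subset\mathbb R^n$, $n\ge2$, and call $|A|^{1/n}$ its effective radius. Throughout, $K,K_1,K_2,\dots$ are i.i.d. random nonempty compact convex sets with $E\sup_{x\in K}\|x\|<\infty$, and
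$$S_M=K_1+\dots+K_M,\qquad L_M=S_M/M .$$
The Aumann expectation $EK$ is the convex set whose support function is the mean of that of $K$. We always assume $|EK|>0$.

In 1975, Artstein and Vitale [3] proved that $L_M\to EK$ almost surely, and in 1990 Vitale [18] obtained the inequality $E|K|^{1/n}\le|EK|^{1/n}$. Bobkov, Madiman and Wang [5] joined these two facts by means of a fractional Brunn–Minkowski inequality. They showed that the *deficit*
$$\delta_M(K)=1-\frac{E|L_M|^{1/n}}{|EK|^{1/n}}$$
is non-increasing in $M$ and tends to 0. Later work has concentrated on their conjecture for non-convex sets, which fails in high dimension [8] and holds on the line [4].

Here we stay with convex sets and ask which random set converges most slowly. A normalization is needed, since convergence can be delayed indefinitely by making $K$ usually tiny and occasionally huge (see Section 6). The natural affine invariant measure of the size of $K$ is the mixed volume
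$$\xi=\frac{V(K,EK,\dots,EK)}{|EK|},\qquad E\xi=1 .$$
We call $K$ *balanced* if $\xi=1$ almost surely. This fixes the scale of each realization and places no restriction on its shape, dimension or symmetry. For instance, the image of a fixed convex set under a Haar-distributed element of any compact linear group is balanced. So is the random segment
$$Q_n=[0,ne_J],\qquad J\text{ uniform on }\{1,\dots,n\},$$
whose expectation is the unit cube. Its averages have zero volume until every direction has been drawn, which is the coupon collector's problem.

A neighbouring literature seeks two-sided *inclusions* between a symmetric body and an average of few summands. Bourgain, Lindenstrauss and Milman [6] treated random rotations. For sums of segments, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2}n\log n)$ terms by Talagrand [17], and Reis and Rothvoss [14] recently removed the logarithm, which independent sampling cannot do. For arbitrary symmetric summands, Jambulapati, Lee, Liu and Sidford [11] need $O(\varepsilon^{-2}n\log(n/\varepsilon)\log^{2.5}n)$ terms, sampled with weights different from ours. For a general balanced $K$ we know of no earlier bound beyond the elementary $\delta_M(K)\le\binom n2/M$, which follows from (2.3) below and requires about $n^2$ observations.

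Our main result is that the coupon collector is asymptotically the worst case.

**Theorem 1.1.** *With the inner supremum taken over balanced random convex sets in $\mathbb R^n$,*
$$\lim_{M\to\infty}\ \sup_{n\ge2}\ \sup_K\ \frac{\delta_M(K)}{\delta_M(Q_n)}=1 .$$

The paper is arranged as follows. In Section 2, the exact inequality $\delta_M(K)\le\delta_M(Q_n)$ is proved for balanced $K$ when $n=2$ or $M\le n$. We do not prove it in the remaining cases.

In Section 3, three estimates for the effect of a single observation are derived from inequalities of Plünnecke–Ruzsa type.

In Section 4, these are used to show that for balanced $K$,
$$\delta_M(K)\le(1+o(1))\frac{n-1}{2M}+n\Big(1-\frac1n\Big)^M\qquad\text{as }M/n\to\infty,$$
and that the largest deficit at $M=n\log n+cn+o(n)$ tends to $1-\exp(-e^{-c})$. Theorem 1.1 follows.

Section 5 contains applications, including a bound for random sets that are not balanced. Section 6 comments on sharpness.

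## 2. Some special cases

We first recall some facts about mixed volumes from [16]. All sets are nonempty, compact and convex, and $A[m]$ means $A$ repeated $m$ times. Mixed volumes are nonnegative, monotone, continuous, translation invariant and multilinear. In each argument they are integrals of the support function, so they commute with expectation. The Alexandrov–Fenchel inequality implies, for $1\le m\le n$,
$$V(A[n-m],B[m])\,V(A[n-m],Y[m])^{m-1}\le V(A[n-m],B,Y[m-1])^m. \tag{2.1}$$

**Definition 2.1.** If $|A|>0$, the *leverage* of $B$ with respect to $A$ is
$$\ell_A(B)=\frac{nV(B,A[n-1])}{|A|}=\frac{d}{ds}\Big|_{s=0+}\log|A+sB| .$$

It is linear in $B$, and $\ell_A(A)=n$. The following properties are standard.

**Lemma 2.2.** *Let $|A|>0$ and $\ell=\ell_A(B)$.*

(a) $1+\ell\le|A+B|/|A|\le(1+\ell/n)^n\le e^{\ell}$.

(b) $|B|/|A|\le(\ell/n)^n$.

(c) $\ell_{A+B}(B)\ge\ell/(1+\ell)$.

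(d) *If $A=\sum B_i$ is a finite sum and $x_i>0$, then $\log(|\sum x_iB_i|/|A|)\ge\sum\ell_A(B_i)\log x_i$. Likewise, if $A=EK$ and the positive random variable $x$ is bounded away from $0$ and $\infty$, then*
$$\log\frac{|E[xK]|}{|A|}\ge E[\ell_A(K)\log x].$$

*Proof.* The polynomial $s\mapsto|A+sB|$ has nonnegative coefficients, and its $n$-th root is concave by the Brunn–Minkowski inequality. This gives (a). Part (b) is (2.1) with $m=n$. Convexity of the polynomial gives $|A|\ge|A+B|(1-\ell_{A+B}(B))$, which with (a) yields (c).

For (d), the function $u\mapsto\log|\sum e^{u_i}B_i|$ is convex, being the logarithm of a nonnegative combination of exponentials. Its partial derivatives at 0 are $\ell_A(B_i)$. This proves the first claim, and the second follows by approximating $x$ uniformly by simple random variables. $\square$

From now until the end of Section 4, $K$ is balanced, $Z=EK$, and we scale so that $|Z|=1$. Thus $\ell_Z(K)=n$ almost surely. Put
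$$v_m(A)=V(A[n-m],Z[m]),\qquad t=\frac Mn,\qquad\mu=n\Big(1-\frac1n\Big)^M .$$
Since $V(L_M,Z[n-1])=1$, inequality (2.1) with $A=Y=Z$ gives
$$v_m(L_M)\le1\quad(0\le m\le n),\qquad\text{in particular }|L_M|\le1 . \tag{2.2}$$
Expand $|S_M|$ into mixed volumes and keep the terms with $n$ distinct indices, each of which has mean 1. This gives
$$E|L_M|^{1/n}\ge E|L_M|\ge\frac{M(M-1)\cdots(M-n+1)}{M^n}. \tag{2.3}$$

**Lemma 2.3.** *Let $\kappa$ be the probability that $M$ independent uniform draws from $\{1,\dots,n\}$ produce every value. Then*
$$1-\delta_M(Q_n)\le\min\Big\{\kappa,\ (1+\mu)^{-(1-1/n)}e^{-(n-1)/(2M)}\Big\}.$$

*Proof.* If $j$ is drawn $N_j$ times, then $|L_M|=\prod_j(nN_j/M)\le1$, and the first bound follows. The number $U$ of values not drawn has $EU=\mu$ and $EU^2\le\mu+\mu^2$, so $\kappa\le1/(1+\mu)$ by the Cauchy–Schwarz inequality. For segments the second inequality in (2.3) is an equality, so $E|L_M|\le e^{-n(n-1)/(2M)}$. Finally, $E|L_M|^{1/n}\le\kappa^{1-1/n}(E|L_M|)^{1/n}$ by Hölder's inequality. $\square$

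**Theorem 2.4.** *If $K$ is balanced, and either $n=2$ or $M\le n$, then $\delta_M(K)\le\delta_M(Q_n)$.*

*Proof.* For $M\le n$, both inequalities in (2.3) are equalities for $Q_n$, because $|L_M|\in\{0,1\}$.

Let $n=2$, and set $\langle A,B\rangle=V(A,Z)V(B,Z)-V(A,B)$. The Gram matrix of $A,B$ for this form is minus the Hessian at the origin of the concave function $(x,y)\mapsto|Z+xA+yB|^{1/2}$. It is therefore positive semidefinite.

Put $X_M=\langle S_M,S_M\rangle=M^2-|S_M|$. As $\langle K,K\rangle=1-|K|\le1$, we have
$$0\le X_{M+1}\le X_M+1+2\langle S_M,K_{M+1}\rangle,\qquad|\langle S_M,K_{M+1}\rangle|\le\sqrt{X_M}.$$
Given $S_M$, the cross term has mean $\langle S_M,Z\rangle=0$. By convexity, for every integer $k\ge1$,
$$E[X_{M+1}^k\mid S_M]\le\frac{(\sqrt{X_M}+1)^{2k}+(\sqrt{X_M}-1)^{2k}}2=\sum_{j=0}^k\binom{2k}{2j}X_M^j .$$
For $Q_2$ we have $X_M=(N_1-N_2)^2$, and equality holds. By induction from $X_0=0$, the set $Q_2$ maximizes every moment of $X_M$. This suffices, since $1-|L_M|^{1/2}=1-\sqrt{1-X_M/M^2}$ is a power series in $X_M/M^2\in[0,1]$ with nonnegative coefficients. $\square$

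## 3. Plünnecke–Ruzsa inequalities

For determinants, the leverage $\operatorname{tr}(A^{-1}B)$ can only decrease when a positive matrix is added to $A$. The corresponding statement for volumes is false (see Section 6). As a substitute we use an inequality of Lehmann and Xiao [13, Theorem 5.9] (see also [19, Lemma 3.3]): for compact convex sets $A,B,Y$ and $0\le m\le n$,
$$|Y|\,V(A[n-m],B[m])\le\binom nm V(A[n-m],Y[m])\,V(Y[n-m],B[m]). \tag{3.1}$$
Multiplying by $\binom nm$ and summing over $m$ gives the sum form of Ruzsa's triangle inequality (cf. [15, 9]):
$$|Y|\,|A+B|\le|A+Y|\,|Y+B| . \tag{3.2}$$

The first consequence says that one observation is worth at least as much as a chance $1/n$ of adding the whole body $\frac n6Z$.

**Proposition 3.1.** *If $K$ is balanced, $|A|>0$ and $\tau>0$, then*
$$E\log|A+\tau K|\ge\Big(1-\frac1n\Big)\log|A|+\frac1n\log\Big|A+\frac{\tau n}6Z\Big| .$$

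*Proof.* By scaling, take $\tau=1$. Let $\ell=\ell_A(K)$. By (3.1) with $m=1$ and $Y=Z$, we have $\ell\le n\ell_A(Z)$. Hence $x=\min\{1,e/\ell\}$ is bounded away from 0. Put
$$a=\frac n{2e}\ge\frac n6,\qquad Y=aE[xK],\qquad B=aE[(1-x)K],$$
so that $Y+B=aZ$. Inequality (3.2), with $A+Y$ in place of $A$, reads $|Y|\,|A+aZ|\le|A+2Y|\,|aZ|$. By Lemma 2.2(a) and (d),
$$\log\frac{|A+aZ|}{|A|}\le\ell_A(2Y)+\log\frac{|aZ|}{|Y|}\le nE\Big[\frac{x\ell}e-\log x\Big].$$
The bracket equals $\ell/e$ if $\ell\le e$, and $\log\ell$ otherwise. In both cases it is at most $\log(1+\ell)\le\log(|A+K|/|A|)$. $\square$

The second says that large leverages are rare once $A$ has a multiple of $Z$ as a summand.

**Proposition 3.2.** *Let $K$ be balanced, $A=S+aZ$ with $S$ compact convex and $a>0$, and $\ell=\ell_A(K)$. For every $u>0$,*
$$E[\ell\mathbf 1_{\{\ell>u\}}]\le\frac{9n}{au}E\ell .$$

*Proof.* Let $T=\{\ell>u\}$, $B=E[\mathbf 1_TK]$ and $w=\ell_A(B)=E[\ell\mathbf 1_T]$. Since $aB$ is a summand of $A$, Lemma 2.2(d) gives $\log(|A+aB|/|A|)\ge aw\log2$. On the other hand, (3.2) with $Y=sZ$ and Lemma 2.2(a) give, for all $s>0$,
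$$\log\frac{|A+aB|}{|A|}\le\log\frac{|A+sZ|}{|A|}+\log\frac{|sZ+aB|}{|sZ|}\le sE\ell+\frac{anP(T)}s .$$
Optimize over $s$ and use $P(T)\le w/u$. This yields $(aw\log2)^2\le4anw\,E\ell/u$, and $4/\log^22<9$. $\square$

The third says that a set lacking $m$ directions acquires one of them with probability nearly $m/n$ or more.

**Proposition 3.3.** *Let $K$ be balanced, $1\le m\le n$, $v_m(S)>0$ and $0<\zeta<1$. Then*
$$P\{v_{m-1}(S+K)\ge\zeta v_m(S)\}\ge\frac mn\Big(1-\frac{\log2n}{\log(1/\zeta)}\Big).$$

*Proof.* The variable $w=V(S[n-m],K,Z[m-1])$ has mean $v_m(S)$ and is at most $v_{m-1}(S+K)$. It is enough to bound the probability of $T=\{w\ge\zeta v_m(S)\}$.

Let $Y=E[xK]$, where $x=\zeta$ on $T$ and $x=1$ off $T$. Then
$$V(S[n-m],Y,Z[m-1])=E[xw]\le2\zeta v_m(S),$$
so $V(S[n-m],Y[m])\le(2\zeta)^mv_m(S)$ by (2.1). Also $v_m(Y)\le1$, because $Y$ is a summand of $Z$. Hence (3.1) with $A=S$ and $B=Z$ gives $|Y|\le(2n\zeta)^m$. But $|Y|\ge\zeta^{nP(T)}$ by Lemma 2.2(d). Comparing the two bounds proves the claim. $\square$

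## 4. Rates in the law of large numbers

In Sections 4.1 and 4.2, $o(1)$ denotes a quantity that tends to 0 as $t=M/n\to\infty$. The convergence may depend on the auxiliary parameters $\sigma$ and $\theta$, but is uniform in everything else. Note that $\frac1{4t}\le\frac{n-1}{2M}\le\frac1{2t}$.

### 4.1. A regularized sum

We start from a multiple of $Z$ and, as in Lindeberg's method, exchange copies of $Z$ for observations one at a time. An exchange costs little if the leverages are nearly equal. In turn, an entropy inequality shows that they are nearly equal as long as little volume has been lost.

A feedback of this kind was used by Johansson, Kahn and Vu [12] to count perfect matchings. The entropy inequality (4.2) is a form of the capacity argument of Gurvits [10] and of entropic independence [2]. Sampling by leverage for log-concave polynomials appears in [1].

**Lemma 4.1.** *Let $K$ be balanced and fix $0<\sigma<1$. Then*
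$$E\log|S_M+\sigma nZ|\ge n\log(M+\sigma n)-(1+o(1))\frac{n(n-1)}{2M}.$$

*Proof.* Put $N=M+\sigma n$ and $\rho=n/N$. For $0\le m\le M$, let
$$A_m=S_m+(N-m)Z,\qquad R_m=E\log\frac{N^n}{|A_m|}.$$
We have $(\sigma n)^n\le|A_m|\le N^n$, the upper bound by Lemma 2.2(b). Thus $R_0=0$, and $\Theta=\max_{1\le m\le M}R_m/m$ is finite and nonnegative. We shall bound $\Theta$ in terms of itself.

Fix $1\le m\le M$ and write
$$a=N-m\ge\sigma n,\qquad B=S_{m-1}+aZ,\qquad\ell=\ell_B(K_m),\qquad\lambda=\ell_B(Z)=E[\ell\mid B].$$

*The cost of one exchange.* We have $A_{m-1}=B+Z$ and $A_m=B+K_m$. Since $aZ$ is a summand of $B$, we have $\lambda\le n/a$. Lemma 2.2(b) gives $\lambda\ge n|B|^{-1/n}\ge\rho$. Let $\phi(y)=y-\log(1+y)$, which increases on $[0,\infty)$. By Lemma 2.2(a),
$$R_m-R_{m-1}\le E\big[n\log(1+\lambda/n)-\log(1+\ell)\big]\le E\phi(\ell)-n\phi(1/N). \tag{4.1}$$

*The entropy of the leverages.* Let $p_0=\ell_{A_m}(Z)$ and $p_i=\ell_{A_m}(K_i)$ for $1\le i\le m$. These are positive, and $ap_0+\sum_{i=1}^m p_i=n$. The body $A'=ap_0Z+\sum_{i=1}^m p_iK_i$ has $\ell_Z(A')=n^2$, so $|A'|\le n^n$. By Lemma 2.2(d),
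$$ap_0\log p_0+\sum_{i=1}^mp_i\log p_i\le\log\frac{n^n}{|A_m|}.$$
In terms of $\psi(y)=y\log(y/\rho)-y+\rho\ge0$, this says
$$a\psi(p_0)+\sum_{i=1}^m\psi(p_i)\le\log\frac{N^n}{|A_m|}. \tag{4.2}$$
Also $p_0\ge\rho$ by Lemma 2.2(b), so $\sum_{i=1}^mp_i\le m\rho$. Write $p=p_m$ and $q=\ell/(1+\ell)$. Exchangeability and Lemma 2.2(c) give
$$E\psi(p)\le\Theta,\qquad Ep\le\rho,\qquad q\le p . \tag{4.3}$$

*Large leverages.* Apply Proposition 3.2 conditionally on $B$. It shows that the event $\{\ell>18/\sigma\}$ carries at most half of $E\ell$. Off this event, $\ell=(1+\ell)q\le19p/\sigma$. Hence $E\ell\le38\rho/\sigma$, and a second application gives
$$E[\ell\mathbf 1_{\{\ell>u\}}]\le\frac{342}{\sigma}\,\frac N{au}\,\rho^2\qquad(u>0). \tag{4.4}$$

*Closing the estimate.* Fix $0<\theta<1$ and let
$$\gamma=\sup\{y^2/\psi(y):(1+\theta)\rho\le y\le1\}.$$
We have $\psi(y)=y\chi(y/\rho)$, where $\chi(z)=\log z-1+1/z$ increases from 0 to $\infty$ on $[1,\infty)$. Splitting at $y=\sqrt\rho$ shows that
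$$\gamma\le\max\Big\{\frac{\sqrt\rho}{\chi(1+\theta)},\frac1{\chi(\rho^{-1/2})}\Big\}=o(1).$$
Take $t$ so large that $\gamma\le1$ and $\rho<1/2$, and set $u=\sqrt{N/(a\gamma)}\ge1$. There are three cases.

- If $q\le(1+\theta)\rho$, then $\phi(\ell)\le\ell^2/2\le(1+\theta)^2\rho^2/(2(1-2\rho)^2)$.
- If $q>(1+\theta)\rho$ and $\ell\le u$, then $\phi(\ell)\le(1+\ell)q^2\le2u\gamma\psi(q)\le2u\gamma\psi(p)$, as $\psi$ increases on $[\rho,\infty)$.
- If $\ell>u$, we use $\phi(\ell)\le\ell$.

Combining these with (4.1), (4.3) and (4.4), we get
$$R_m-R_{m-1}\le\frac{(1+\theta)^2\rho^2}{2(1-2\rho)^2}-n\phi(1/N)+\sqrt{\frac{\gamma N}{N-m}}\Big(2\Theta+\frac{342\rho^2}\sigma\Big).$$
The numbers $\sqrt{N/(N-m)}$ increase with $m$. Their average over any initial segment of $\{1,\dots,M\}$ is therefore at most their full average, which is at most
$$\frac{\sqrt N}M\big((\sigma n)^{-1/2}+2\sqrt M\big)=2+o(1).$$
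Moreover, $n\phi(1/N)=(1+o(1))\rho^2/(2n)$. Averaging over the segment that realizes $\Theta$, we obtain
$$\Theta\le\frac{\rho^2}2\Big(1-\frac1n+3\theta\Big)+o(1)(\Theta+\rho^2).$$
Since $\theta$ is arbitrary and $1-1/n\ge1/2$, it follows that $\Theta\le(1+o(1))(1-1/n)\rho^2/2$. The lemma follows from $R_M\le M\Theta$ and $\rho\le n/M$. $\square$

### 4.2. Above the threshold

We now replace $\sigma nZ$ by an arbitrarily small multiple of $Z$. The proof combines Proposition 3.1 with a weighted version of the leave-one-out argument of [5].

**Lemma 4.2.** *If $K$ is balanced, $t\ge\frac12\log n$ and $0<\eta\le1$, then*
$$-\frac1nE\log|L_M+\eta Z|\le(1+o(1))\frac{n-1}{2M}+\Big(1-\frac1n\Big)^{M-1}\log\frac1\eta .$$

*Proof.* Fix $0<\sigma<1$, let $\tau=6\sigma$, and put
$$D_m=-\frac1nE\log|L_m+\eta Z|,\qquad h_m=-\frac1nE\log\Big|L_m+\frac{\sigma n}mZ\Big| .$$
The $m+1$ sets $\eta mZ+\tau K_i+\sum_{j\le m+1,\,j\ne i}K_j$ have the same law. Their average is $(m+\tau)L_{m+1}+\eta mZ$. Concavity and monotonicity of the logarithm of volume therefore give
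$$E\log|S_m+\eta mZ+\tau K_{m+1}|\le n\log(m+\tau)-nD_{m+1}.$$
By Proposition 3.1, applied conditionally with $A=S_m+\eta mZ$, the left side is at least $n\log m-(n-1)D_m-h_m$. Hence
$$D_{m+1}\le\Big(1-\frac1n\Big)D_m+\frac{h_m}n+\frac{6\sigma}m .$$
Since $D_1\le\log(1/\eta)$, iteration gives
$$D_M\le\Big(1-\frac1n\Big)^{M-1}\log\frac1\eta+\sum_{m=1}^{M-1}\Big(1-\frac1n\Big)^{M-1-m}\Big(\frac{h_m}n+\frac{6\sigma}m\Big).$$
The geometric weights add up to at most $n$. By Lemma 4.1, the terms with $m\ge(1-\sigma)M$ contribute at most
$$\frac1{1-\sigma}\Big[(1+o(1))\frac{n-1}{2M}+\frac{6\sigma}t\Big].$$
In each remaining term, the weight is at most $2e^{-\sigma t}$ and $h_m\le\log(t/\sigma)$. For $t\ge1$, these terms contribute at most
$$2e^{-\sigma t}\big(t\log(t/\sigma)+6+6\log M\big).$$
This is $o(1)/t$, because $\log M=\log n+\log t\le3t$. As $\sigma$ is arbitrary, the lemma follows. $\square$

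**Theorem 4.3.** *For each $\varepsilon>0$ there is $t_0$, depending only on $\varepsilon$, such that for all $n\ge2$, all balanced $K$ in $\mathbb R^n$ and all $M\ge t_0n$,*
$$\delta_M(K)\le(1+\varepsilon)\frac{n-1}{2M}+n\Big(1-\frac1n\Big)^M .$$
*In particular, there is an absolute constant $C$ such that for balanced $K$ and all $M\ge1$,*
$$\delta_M(K)\le\frac{Cn}M+n\Big(1-\frac1n\Big)^M. \tag{4.5}$$

*Proof.* We may assume $t\ge1$ and $\mu\le1$. Since $\mu\ge n4^{-t}$, we then have $t\ge\frac12\log n$.

Let $\eta=e^{-n-1}/(nt^2)$ and $r=|L_M|^{1/n}\in[0,1]$. By (2.2) and the inequality $r\le e^{r-1}$,
$$|L_M+\eta Z|\le r^n+(1+\eta)^n-1\le r^n+e^{-n}t^{-2}\le e^{-n(1-r)}(1+t^{-2}).$$
Thus $1-r\le-\frac1n\log|L_M+\eta Z|+t^{-2}$. Take expectations and apply Lemma 4.2. Since $\log(1/\eta)\le(n-1)+2+4t$, the last term in that lemma is at most
$$\mu+2e^{-t}(2+4t)=\mu+o(1)/t .$$
This proves the first claim. For (4.5), take $\varepsilon=1$ and $C=\max\{1,t_0\}$, which makes the bound trivial when $M<t_0n$. $\square$

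### 4.3. At the threshold

**Theorem 4.4.** *Fix $c\in\mathbb R$, and let $M=n\log n+cn+o(n)$ as $n\to\infty$. With the supremum taken over balanced $K$ in $\mathbb R^n$,*
$$\lim_{n\to\infty}\sup_K\delta_M(K)=\lim_{n\to\infty}\delta_M(Q_n)=1-\exp(-e^{-c}).$$

*Proof.* Erdős and Rényi [7] showed that $\kappa\to\exp(-e^{-c})$ in this regime. By Lemma 2.3, it remains to prove that $E|L_M|^{1/n}\ge\exp(-e^{-c})-o(1)$. In this proof, all asymptotics are as $n\to\infty$, uniformly in $K$.

We first show that few directions are missing shortly before time $M$. Fix $s>|c|$, and set
$$M_0=\lfloor n(\log n-s)\rfloor,\qquad\Lambda=\frac n{\sqrt{\log n}},\qquad\eta=\frac{e^{-\Lambda}}n .$$
Since $n(1-1/n)^{M_0-1}\to e^s$ and $n^2/M_0=o(\Lambda)$, Lemma 4.2 gives
$$-E\log|L_{M_0}+\eta Z|\le(e^s+o(1))\Lambda .$$
Let $d$ be the smallest $m\in\{0,\dots,n\}$ maximizing $e^{-m\Lambda}v_m(L_{M_0})$, and let $v=v_d(L_{M_0})$. By (2.2) and $v_n=1$, we have $0<v\le1$. Also
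$$|L_{M_0}+\eta Z|=\sum_m\binom nm\eta^mv_m(L_{M_0})\le e\cdot e^{-d\Lambda}v .$$
Hence $E[d\Lambda+\log(1/v)]\le(e^s+o(1))\Lambda$. Both terms are nonnegative, so
$$Ed\le e^s+o(1),\qquad E\log(1/v)=o(n). \tag{4.6}$$

Next we collect the missing directions. Let $\zeta=e^{-\sqrt n}$ and $d_{M_0}=d$. For $j\ge M_0$, put $d_{j+1}=d_j-1$ if
$$d_j\ge1\quad\text{and}\quad v_{d_j-1}(S_{j+1})\ge\zeta v_{d_j}(S_j),$$
and put $d_{j+1}=d_j$ otherwise. By monotonicity and induction, $v_{d_j}(S_j)\ge\zeta^{d-d_j}M_0^{n-d}v>0$. On the event $\{d_M=0\}$ we therefore have
$$|L_M|^{1/n}\ge W:=\frac{M_0}M\big((\zeta/M_0)^dv\big)^{1/n}.$$
Here $W\le1$ always, and $E(1-W)\le E\log(1/W)\to0$ by (4.6). Consequently,
$$E|L_M|^{1/n}\ge P\{d_M=0\}-o(1).$$

By Proposition 3.3, given $K_1,\dots,K_j$, the counter drops with probability at least $\alpha d_j$, where $\alpha=(1-n^{-1/2}\log2n)/n$. Compare it with a collector who lacks $m$ coupons, each of which has probability $\alpha$ at every draw. The probability that he finishes within $k$ draws is
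$$g_k(m)=\sum_{i=0}^m(-1)^i\binom mi(1-i\alpha)^k .$$
This is non-increasing in $m$, and $g_{k+1}(m)=m\alpha\,g_k(m-1)+(1-m\alpha)g_k(m)$. Hence $g_{M-j}(d_j)$, $M_0\le j\le M$, is a submartingale, and $P\{d_M=0\}\ge Eg_{M-M_0}(d)$.

For fixed $m$, we have $g_{M-M_0}(m)\to(1-e^{-s-c})^m$. The laws of $d$ are tight by (4.6). Jensen's inequality now gives
$$P\{d_M=0\}\ge E(1-e^{-s-c})^d-o(1)\ge(1-e^{-s-c})^{e^s}-o(1).$$
Letting $s\to\infty$ finishes the proof. $\square$

*Proof of Theorem 1.1.* The supremum is at least 1, since $Q_n$ is balanced. Consider any sequence of triples $(n,K,M)$ with $M\to\infty$. Passing to a subsequence, we may suppose that $\mu$ converges in $[0,\infty]$.

If $\mu\to\infty$, then $\delta_M(Q_n)\to1$ by Lemma 2.3, while $\delta_M(K)\le1$.

If $\mu\to e^{-c}\in(0,\infty)$, then $n\to\infty$ and $M=n\log n+cn+o(n)$, so Theorem 4.4 applies.

If $\mu\to0$, then $t\to\infty$, because $\mu\ge n4^{-t}$. Since $\mu/n\le e^{-t}=o(1/t)$, Lemma 2.3 gives
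$$\delta_M(Q_n)\ge(1-o(1))\Big(\frac{n-1}{2M}+\mu\Big),$$
which matches Theorem 4.3.

In each case the ratio has upper limit at most 1. $\square$

## 5. Applications to other random sets

### 5.1. Group averages and subsampled sums

For balanced $K$ we have $|L_M|\le|EK|$ almost surely. Markov's inequality thus turns (4.5) into
$$P\big\{|L_M|^{1/n}\le(1-\varepsilon)|EK|^{1/n}\big\}\le\frac1\varepsilon\Big(\frac{Cn}M+ne^{-M/n}\Big),\qquad\varepsilon>0. \tag{5.1}$$

**Proposition 5.1.** *In each of the following cases, provided $|Z|>0$, the set $K$ is balanced with $EK=Z$, and so (5.1) holds.*

(i) *$K=gA$ and $Z=\int_GgA\,dg$, where $A$ is compact convex and $g$ has the Haar distribution on a compact group $G\subset GL_n(\mathbb R)$.*

(ii) *$Z=\sum B_i$ is a finite sum of compact convex sets, none a single point, and $K=B_i/w_i$ with probability $w_i=\ell_Z(B_i)/n$.*

*Proof.* In (i), $gZ=Z$ and $|\det g|=1$, so $V(gA,Z[n-1])$ does not depend on $g$. In (ii), the $w_i$ are positive, they add up to 1, and $\ell_Z(B_i/w_i)=n$. $\square$

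For example, for any fixed $\beta>1$ and large $n$, averaging over $\beta n\log n$ random elements of a compact linear group recovers almost all of the effective radius of the full group average, with high probability. This holds uniformly in the group and in the convex set.

### 5.2. Random sets that are not balanced

**Theorem 5.2.** *Let $K$ be any integrable random compact convex set with $|EK|>0$. Let $\xi$ be its size, $C$ the constant in (4.5), and $b\ge1$.*

(i) *If $\xi\le b$ almost surely, then*
$$\delta_M(K)\le\frac{Cbn}M+ne^{-M/(bn)} .$$

(ii) *If $\beta=E(\xi-b)_+\le1/(2n)$, which holds for all large $b$, then*
$$\delta_M(K)\le\frac{2Cbn}M+ne^{-M/(2bn)}+2\beta .$$

*Proof.* Scale so that $Z=EK$ has volume 1.

(i) On $\{\xi=0\}$ the set $K$ is a point, since a nontrivial segment has positive leverage. We may move this point to the origin without changing any volume.

Let $T$ be an event with $P(T\mid K)=\xi/b$. Put $\widehat K=bK/\xi$ on $T$, and $\widehat K=\{0\}$ otherwise. Then $E[\widehat K\mid K]=K$. Perform this construction independently for each $K_i$, and let $\widehat L_M$ be the average of the resulting sets. The Brunn–Minkowski inequality, applied conditionally on the $K_i$, gives $E|L_M|^{1/n}\ge E|\widehat L_M|^{1/n}$.

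Now $P(T)=1/b$, and conditionally on $T$ the set $K/\xi$ has expectation $Z$ and is balanced. Condition on the number $\nu$ of retained observations, which is binomial with parameters $M$ and $1/b$. By (4.5),
$$E|\widehat L_M|^{1/n}\ge\frac bME\Big[\nu-Cn-n\nu\Big(1-\frac1n\Big)^\nu\Big]=1-\frac{Cbn}M-(n-1)\Big(1-\frac1{bn}\Big)^{M-1}.$$
Since $1-1/n\le1-1/(bn)$, the last term is at most $ne^{-M/(bn)}$.

(ii) Let $K'=\min\{1,b/\xi\}K$, and write $Z=Z'+Z''$ with $Z'=EK'$. Then $\ell_Z(Z'')=n\beta$. Convexity of $s\mapsto|Z'+sZ''|$ gives $|Z'|\ge1-n\beta\ge1/2$, and hence $|Z'|^{1/n}\ge1-2\beta$. The size of $K'$ is
$$\frac{V(K',Z'[n-1])}{|Z'|}\le2V(K',Z[n-1])\le2b .$$
As $K'$ is a summand of $K$, we have $\delta_M(K)\le\delta_M(K')+2\beta$. Now apply (i) to $K'$. $\square$

## 6. Remarks on the sharpness of Theorem 1.1

Some control of $\xi$ is indispensable. Let $K=bQ_n$ with probability $1/b$, and $K=\{0\}$ otherwise, so that $EK$ is the unit cube. If $\nu$ observations are nontrivial, then $|L_M|^{1/n}\le(b\nu/M)\mathbf 1_{\{\nu\ge2\}}$. The mean of the right side is at most $(M-1)/b$. Thus $\delta_M(K)\to1$ as $b\to\infty$, for every $M$.

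Theorems 1.1 and 2.4 suggest an exact statement, which we leave open for $M>n\ge3$.

**Conjecture 6.1.** *For every balanced $K$ in $\mathbb R^n$ and every $M$, one has $\delta_M(K)\le\delta_M(Q_n)$.*

One might try to approach it by improving the constant 6 in Proposition 3.1 to 1. With that constant, the proposition is an identity when $K=Q_n$ and $A$ is a coordinate box. However, the improvement is false. Take $K=Q_3$ and $\tau=1/3$, and let $A$ be the right pyramid with base $[0,1]^2$ and height $h$. Then
$$\frac{|A+[0,1]^3|}{|A|}\ge7,\qquad\prod_{j=1}^3\frac{|A+[0,e_j]|}{|A|}=\frac{25}4\Big(1+\frac3h\Big),$$
and the product is the smaller of the two once $h>25$.

In this example, adding $[0,e_1]$ to $A$ raises the leverage of $[0,e_2]$ from $3/2$ to $9/5$. Such an increase cannot occur for determinants. Theorem 1.1 shows that, for balanced random sets, it does not affect the worst-case deficit to first order.
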